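# NO COMPLEXITY DICHOTOMY FOR QUADRATICALLY CONSTRAINED QUADRATIC PROGRAMMING PROBLEMS WITH A FIXED CONSTRAINT TEMPLATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite system of quadratic inequalities. Consider the class of problems obtained by imposing this system on tuples of real variables and minimizing a linear or separable concave quadratic function. We show that every problem in NP is polynomial-time equivalent to the feasibility problem of such a class with bounded variables. The equivalence persists if infeasible instances are promised to be infeasible by a fixed margin. If the NP problem has at most one witness per input, finding the witness is equivalent to global optimization over the class. In particular, one class is equivalent to integer factoring. If P ≠ NP, some class is neither polynomial-time solvable nor NP-hard, and no algorithm enumerates the solvable classes. We also show that the extended global optimality condition of Lu, Fang, Jin, Wang, and Xing is not a solvable condition unless NP = RP.

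**Key words.** quadratically constrained quadratic programming, solvable condition, conic relaxation, complexity dichotomy

**AMS subject classifications.** 90C20, 90C26, 90C60, 68Q17

## 1. Introduction

A *template* is a finite system $G=(G_1,\dots,G_m)$ of quadratic functions on $\mathbb R^k$ with integer coefficients. It defines the following class of quadratically constrained quadratic programming problems:

$$
\begin{aligned}
\min\quad & F(x)=\sum_{i=1}^n f_i(x_i)\\
\text{s.t.}\quad & G_j(x_{S_t})\le 0,\qquad j=1,\dots,m,\quad t=1,\dots,T.
\end{aligned}
\tag{QCQP($G$)}
$$

An instance specifies the tuples $S_t\in\{1,\dots,n\}^k$, which together cover all variables, and the functions $f_i(\xi)=\frac12q_i\xi^2+c_i\xi$ with rational coefficients and $q_i\le0$. We write $\mathcal F=\{z\mid G_j(z)\le0\ \forall j\}$. For example, with linear objectives, $\mathcal F=\{z\in\{0,1\}^2\mid z_1+z_2\le1\}$ gives the weighted stable set problem. The set $\{z\in\{0,1\}^2\mid z_1\le z_2\}$ gives a minimum cut problem.

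Much of the work on QCQP is a search for subclasses solvable in polynomial time. Such subclasses have come from matrix decomposition [21, 25], sign patterns [12], and separability [14]. Lu, Fang, Jin, Wang, and Xing [16] proposed a general scheme. They introduced an extended global optimality condition for KKT solutions, and suggested exploiting it through computable cones adapted to the structure of the constraints. Their work raises two questions. Does their condition alone make a problem solvable? And can one determine which constraint structures are solvable?

There is good reason to expect a complete answer to the second question. Suppose $\mathcal F$ is a finite set of rational points. Then feasibility is either polynomial-time solvable or NP-hard, by the theorem of Bulatov [8] and Zhuk [26]. Thapper and Živný proved such dichotomies for linear objectives [23] and for finite-valued costs [22]. Over the rationals and the reals, dichotomies are known for order constraints [5], for semilinear extensions of linear programming [4], and for semilinear constraints that include addition [11]. Bodirsky and Mamino [6] survey the classification program for numeric domains, and piecewise linear costs are treated in [7].

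The known obstructions to a dichotomy use specially constructed infinite structures [3], Diophantine sets over the integers [6], or infinitely many types of constraints [10]. To our knowledge, none was known for finitely many semialgebraic constraints over the reals.

In this paper, we answer both questions negatively under standard complexity assumptions. The main result is Theorem 5.3. For every problem in NP, it gives a template whose feasibility problem is equivalent to that problem. The set $\mathcal F$ is a finite union of rational polytopes, and the reduction to QCQP($G$) tolerates a constant violation of the constraints. When witnesses are unique, global optimization over the class is equivalent to finding the witness. Assuming P ≠ NP, we deduce that both feasibility and optimization can have intermediate complexity, and that no algorithmically checkable condition covers exactly the solvable templates. In particular, semilinear and semialgebraic constraint satisfaction problems then have no dichotomy, even for one compact relation.

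We borrow the simulation of machines by piecewise affine maps from [13, 17], and the use of a computation history from [2]. Spelling an input along a chain of constraints is in the spirit of [3, 6]. The main difficulty is the upper bound. An instance may connect scalar variables in any way, and its objective may reward meaningless computations. Neither possibility may make the problem harder than intended.

Section 2 fixes the terminology and settles the first question. Section 3 contains two geometric lemmas, which section 4 uses to build the template. Section 5 gives an algorithm for the resulting class and proves the main theorems. Examples follow in section 6.

## 2. Witness problems and the extended optimality condition

An *NP relation* is a polynomial-time decidable set $R$ of pairs $(w,y)$ of binary words with $|y|=p(|w|)$, where $p$ is a polynomial. We call $y$ a *witness* of $w$, and denote by $L_R$ the set of words having a witness. The relation is *unambiguous* if no word has two witnesses. Equivalence and NP-hardness refer to polynomial-time Turing reductions.

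An *exact-one formula* is a list of clauses $(v_1,v_2,v_3)$ of 0-1 variables, not necessarily distinct. A solution satisfies $v_1+v_2+v_3=1$ in every clause. The next lemma is standard (see [18]).

**Lemma 2.1.** *For every NP relation, one can compute from $w$ in polynomial time an exact-one formula $\varphi_w$ whose solutions correspond bijectively to the witnesses of $w$. Both directions of the bijection are computable in polynomial time.*

*Proof.* Take a circuit with AND and NOT gates that tests whether $y$ is a witness. The clause $(t,f,f)$ forces $t=1$ and $f=0$. For each input or gate $v$, the clause $(v,\bar v,f)$ supplies its negation. The clauses $(z,a,\bar u)$, $(z,b,\bar v)$, $(a,b,c)$ force $z=uv$ and determine $a,b,c$. Finally, $(z,f,f)$ forces the output $z$ to be one. ∎

Consider a general QCQP with Lagrangian $L$ and a KKT pair $(x^*,\lambda^*)$. The *extended global optimality condition* of [16] requires
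$$L(x,\lambda^*)\ge F(x^*)\quad\text{for all feasible }x.$$
Suppose also that the active constraint gradients are linearly independent and that $\nabla_x^2L(\cdot,\lambda^*)$ is invertible. Then $x^*$ can be recovered from two linear conic programs [16, section 4]. Their cone is intractable in general, and we first show that no other method avoids this difficulty.

**Theorem 2.2.** *Consider minimizing a general quadratic function subject to $x_i^2-x_i\le0$, $i=1,\dots,n$. Unless NP = RP, no polynomial-time algorithm finds a global optimal solution of every such problem that has a KKT pair with the three properties above.*

*Proof.* By [24] and Lemma 2.1, NP = RP if one can solve in polynomial time all exact-one formulas having exactly one solution. Take such a formula, with $n$ variables, $q$ clauses, and solution $x^*$. Let $s_C(x)$ be the sum of the entries of clause $C$. Choose a prime $M\in(16qn^2,32qn^2]$ and put
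$$F(x)=\sum_C\big[M(s_C(x)-1)^2-s_C(x)\big]+3q\sum_i(x_i-x_i^2).$$

Let $o_i\in[1,3q]$ count the occurrences of variable $i$. Set $\gamma_i=2x_i^*-1$, $y_i=\gamma_i(x_i^*-x_i)$, and $\lambda_i^*=3q+\gamma_io_i\ge0$. Then
$$L(x,\lambda^*)-F(x^*)=M\sum_C(s_C(x)-1)^2+\sum_i\gamma_io_iy_i^2.\tag{2.1}$$
This is a quadratic form in $x-x^*$, so $(x^*,\lambda^*)$ is a KKT pair. The constraint gradients are signed unit vectors. Modulo $M$, the matrix of the form is diagonal with nonzero diagonal entries, so it is invertible.

Feasible points have $y\ge0$. It remains to show that (2.1) is positive for every nonzero $y\ge0$, which also makes $x^*$ the unique optimal solution. Suppose not, and scale so that $\max_i y_i=1$. In a given clause, let $a$ be the $y$-value of the true variable, let $b,c$ be the other two, and put $e=a-b-c$. The clause contributes
$$Me^2+a^2-b^2-c^2=(M+1)e^2+2e(b+c)+2bc\ge e^2+2bc-4/M.$$
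Hence $e^2+2bc\le4q/M$ in every clause. It follows that $|e|$ and $\min(b,c)$ are less than $1/(2n)$, and that $|a-\max(b,c)|<1/n$.

The numbers $0,y_1,\dots,y_n$, in increasing order, leave a gap of length at least $1/n$. In each clause, $\min(b,c)$ lies below this gap, while $a$ and $\max(b,c)$ lie on the same side of it. Flipping the variables above the gap therefore gives a second solution, a contradiction. ∎

We now return to QCQP($G$). A point is *$\varepsilon$-feasible* if $G_j(x_{S_t})\le\varepsilon$ for all $j,t$. The *$\varepsilon$-gap problem* is to distinguish feasible instances from those with no $\varepsilon$-feasible point.

For compact $\mathcal F$, we also consider a linear conic relaxation over measures:
$$
\begin{aligned}
\min\quad&\sum_i\int f_i\,d\mu_i\\
\text{s.t.}\quad&\nu_t\text{ is a probability measure on }\mathcal F,\\
&\text{the $j$th marginal of $\nu_t$ is }\mu_{S_t(j)}\qquad\forall\,t,j.
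\end{aligned}\tag{MR}
$$
For finite $\mathcal F$, this is a linear program of polynomial size, so its exactness is a solvable condition.

## 3. Quadratic descriptions and encodings

Let $h$ be a positive integer, let $0<\eta<1/4$, and define
$$D=\bigcup_{a=-h}^{h}[a,a+\eta].$$
A number $a+\eta z\in D$ has *color* $a\in\mathbb Z$ and *content* $z\in[0,1]$. The vector of colors of a point of $D^k$ is its *pattern*. The following lemma lets us impose different linear conditions for different patterns without adding variables.

**Lemma 3.1.** *Let $\Pi\subseteq\{-h,\dots,h\}^k$, and let $P_\pi\subseteq[0,1]^k$ be a rational polytope for each $\pi\in\Pi$. Suppose that each $P_\pi\ne[0,1]^k$ lies in a rational linear subspace containing no vector $\pi'-\pi$ with $\pi'\in\Pi\setminus\{\pi\}$. Then, for all sufficiently small rational $\eta>0$, the set*
$$\bigcup_{\pi\in\Pi}(\pi+\eta P_\pi)$$
*is defined by a template of concave quadratic functions that includes linear bounds on every variable.*

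*Proof.* The set $D^k$ is defined by $-h\le x_i\le h+\eta$ and
$$(x_i-a-\eta)(a+1-x_i)\le0,\qquad -h\le a<h.$$
For $\pi\notin\Pi$, impose $\frac14-\|x-\pi\|^2\le0$. If $k\eta^2<1/4$, this removes exactly the cell $\pi+\eta[0,1]^k$.

Now take $\pi\in\Pi$ with $P_\pi\ne[0,1]^k$. Choose a rational linear form $\psi$ vanishing on $P_\pi$ with $|\psi(\pi'-\pi)|\ge2$ for all $\pi'\in\Pi\setminus\{\pi\}$. Describe $P_\pi$ by rational linear inequalities $\phi_i(z)\le\beta_i$, scaled so that $|\phi_i(\pi'-\pi)|\le1$ for these $\pi'$. For each $i$ and each sign, impose
$$\ell(x)\big(\tfrac12-\ell(x)\big)\le0,\qquad \ell(x)=(\phi_i\pm\psi)(x-\pi)-\eta\beta_i.$$

For small $\eta$, we have $|\ell|>1/2$ on all other remaining cells, so the inequality holds there. On the cell of $\pi$ we have $|\ell|<1/2$, so the inequality says $\phi_i(z)\pm\psi(z)\le\beta_i$. These conditions together define $P_\pi$. Clearing denominators completes the proof. ∎

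Next, let $K>2h+1$ be an integer and put $B=K^3$. The *code* of a word $a_1\cdots a_t$ over $\{1,\dots,K-1\}$ is
$$[a_1\cdots a_t]=\sum_i a_iB^{-i}<1/2.$$
Distinct words have distinct codes. Fix $r\ge1$, put $d=2r+1$, and let $\mathbf 1\in\mathbb R^r$ be the all-one vector. Define the injective linear map
$$E(\theta,s)=(\theta,\ s+K\theta\mathbf 1,\ Ks+\theta\mathbf 1)\in\mathbb R^d,\qquad \theta\in\mathbb R,\ s\in\mathbb R^r.$$
Its image $\Lambda$ consists of the vectors $(\zeta,\xi,\xi')$ with
$$\xi_j'+K^2\zeta=K\xi_j+\zeta,\qquad j=1,\dots,r.\tag{3.1}$$
Call $(\theta,s)$ *coded* if all its entries are codes.

**Lemma 3.2.**

(i) *If $(\theta,s)$ is coded, then $E(\theta,s)\in[0,1]^d$, and each single coordinate $E_i(\theta,s)$ determines $\theta$.*

(ii) *If $(\theta^i,s^i)$, $i=1,\dots,d$, are coded and $(E_i(\theta^i,s^i))_{i=1}^d\in\Lambda$, then $\theta^1=\dots=\theta^d$.*

(iii) *$\Lambda$ contains no nonzero integer vector with all entries in $[-2h,2h]$.*

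*Proof.* No carries occur in base $B$ when $s_j+K\theta$ and $Ks_j+\theta$ are formed. Writing each resulting digit in base $K$ proves (i).

For (ii), let the entries $\zeta,\xi_j,\xi_j'$ come from $(\theta,s)$, $(\theta',s')$, $(\theta'',s'')$, respectively. Equation (3.1) becomes
$$\theta''+Ks_j''+K^2\theta=\theta+Ks_j'+K^2\theta'.$$
Again there are no carries, and comparing digits gives $\theta''=\theta=\theta'$.

For (iii), equation (3.1) gives $(K^2-1)|\zeta|\le2h(K+1)$, so $\zeta=0$. Then $\xi_j'=K\xi_j$ forces $\xi_j=\xi_j'=0$. ∎

## 4. Stack machines and the template

A *stack machine* has finitely many states, finitely many instructions, and $r\ge4$ stacks over a finite alphabet. Its initial state and initial stack contents are fixed.

An instruction $\delta$ has a source state, a target state, a label in $\{0,1,*,\#\}$, and words $\alpha_j,\beta_j$ for $j=1,\dots,r$. It is applicable in its source state if each stack $j$ begins with $\alpha_j$, and it replaces this prefix by $\beta_j$. An instruction labeled $\#$ also carries an index $e(\delta)\in\{1,2,3\}$.

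A *run* is a finite sequence of instructions executable from the initial configuration. Its *trace* is its sequence of labels. From now on, fix an NP relation $R$.

**Lemma 4.1.** *There are a stack machine and words $\sigma_w$, computable from $w$ in polynomial time, with the following properties. The word $\sigma_w$ consists of $w$ followed, for each clause of $\varphi_w$, by a nonempty block of stars and one $\#$.*

(M1) *Stack $r$ always holds the reversed trace. Every binary word is the trace of exactly one run.*

(M2) *For each $(w,y)\in R$, there is a run $u(w,y)$ with trace $\sigma_w$, called a complete run. Every run whose trace contains $\#$ is a prefix of a complete run.*

(M3) *The prefix of $u(w,y)$ with trace $\sigma$ is computable in polynomial time from $\sigma$ and the first $g(\sigma)$ bits of $y$, and it determines these bits. The function $g$ is polynomial-time computable and nondecreasing along prefixes. It is zero on binary words and reaches $p(|w|)$ before the first $\#$.*

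(M4) *When $u(w,y)$ executes the instruction $\delta$ for the $\#$ of a clause $(v_1,v_2,v_3)$, stack $j$ holds $\langle w,y,v_j\rangle$ for $j=1,2,3$. Here $\langle\cdot\rangle$ is a fixed injective encoding. Moreover, $v_{e(\delta)}=1$ in the solution corresponding to $y$.*

*Proof.* Two stacks with bottom markers simulate a Turing tape. Every instruction pushes its label onto stack $r$, which is initially empty. The machine first stores a binary word $w$, using one instruction per letter. At the first star, it starts two programs in parallel on separate stacks.

The first program computes $p(|w|)$ and guesses $y$ in consecutive steps. These are its only nondeterministic steps. It then tests whether $(w,y)\in R$, and idles forever if the test fails. Otherwise it treats the clauses in order. For each clause, it writes the three words in (M4) and waits in a ready state that records the true position.

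The second program is a clock that sees only $w$. For each clause, it lets polynomially many steps pass, enough for the first program whatever $y$ is. It then requests a $\#$ step. No other step is available at that moment, and the $\#$ step is available only if the first program is ready. All other steps of the two programs are labeled $*$, and the machine stops after the last clause. The clock alone determines $\sigma_w$, and (M1)–(M4) follow. ∎

Add a dummy instruction $\delta_0$ whose target is the initial state, and regard it as the last instruction of the empty run. Put $d=2r+1$, and choose $h$ large enough to assign colors as follows.

- The *wire colors* are $0$ and $1$.
- The *active colors* $(\delta,i)$, for all instructions $\delta$ including $\delta_0$ and $1\le i\le d$, are distinct integers in $[2,h-d-1]$.
- The *blank colors* are $\pm(h-i)$, $1\le i\le d$.
- The *free colors* are $\pm h$.

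Choose $K>2h+1$ large enough to number the stack symbols, and also the instructions, by digits in $\{1,\dots,K-1\}$. For a run $u$, let $\theta(u)$ be the code of $u$ reversed, and let $s(u)$ be the vector of codes of the stacks after $u$. For a word $\sigma$ of labels, let $\tau(\sigma)$ be the code of $\sigma$ reversed.

We single out three kinds of numbers in $D$ and give each a *type*.

| Number | Color | Content | Type |
|---|---|---|---|
| $A_i(u)$, for a run $u$ | (last instruction of $u$, $i$) | $E_i(\theta(u),s(u))$ | (trace of $u$, $i$) |
| $Z_i^\pm(\sigma)$, for a word $\sigma$ of labels | $\pm(h-i)$ | $E_i(\tau(\sigma),0)$ | $(\sigma,i)$ |
| $Y(w,y,v)$, for $(w,y)\in R$ and a variable $v$ of $\varphi_w$ | value of $v$ in the solution for $y$ | $[\langle w,y,v\rangle]$ | $\mathrm{wire}(w,v)$ |

By Lemma 3.2(i), $A_i(u)$ determines $u$, and no number has two types. Write $A(u)=(A_i(u))_{i=1}^d$. A *blank vector for $\sigma$* has $i$th entry $Z_i^+(\sigma)$ or $Z_i^-(\sigma)$, with the signs chosen independently.

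We now define five sets. The set $\mathcal F_{\rm start}\subseteq D^d$ consists of $A(\emptyset)$ and the blank vectors for the empty word. All its coordinates are called outputs.

For each label $l$, the set $\mathcal F_l$ has $d$ input and $d$ output coordinates, with contents $z$ and $z'$. The set $\mathcal F_\#$ has three further outputs, called wires. A point with all coordinates in $D$ belongs to $\mathcal F_l$ exactly in the following cases. In the formulas, $\theta$ and $s$ are real parameters, and $l$ and $\delta$ stand for their digits.

**(R1)** Some input has a free color.

**(R2)** The inputs have colors $(\delta',i)_{i=1}^d$, and the first $d$ outputs have colors $(\delta,i)_{i=1}^d$. The instruction $\delta$ has label $l$, and its source is the target of $\delta'$. Moreover, $z=E(\theta,s)$ and $z'=E((\delta+\theta)/B,s')$, where
$$0\le s_j-[\alpha_j]\le\tfrac12B^{-|\alpha_j|},\qquad s_j'=[\beta_j]+B^{|\alpha_j|-|\beta_j|}(s_j-[\alpha_j])\tag{4.1}$$
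for all $j$. If $l=\#$, wire $j$ has content $s_j$. Its color is $1$ if $j=e(\delta)$ and $0$ otherwise.

**(R3)** Here $l\ne\#$. The inputs have colors $(\delta',i)_{i=1}^d$, and output $i$ has color $\pm(h-i)$. Moreover, $z=E(\theta,s)$ and $z'=E((l+s_r)/B,0)$.

**(R4)** Here $l\ne\#$. Input $i$ and output $i$ have colors in $\{\pm(h-i)\}$. Moreover, $z=E(\theta,0)$ and $z'=E((l+\theta)/B,0)$.

For each pattern, these conditions define a rational polytope of contents. In (R2)–(R4), it lies in $\Lambda\times\Lambda$ or $\Lambda\times\Lambda\times\mathbb R^3$, and the other colors determine the wire colors. The contents in $\mathcal F_{\rm start}$ lie in $\Lambda$. By Lemma 3.2(iii), Lemma 3.1 therefore applies to all five sets with a common $\eta$.

Let $G$ be the resulting template for
$$\mathcal F=\mathcal F_{\rm start}\times\mathcal F_0\times\mathcal F_1\times\mathcal F_*\times\mathcal F_\#.$$
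Each constraint $x_S\in\mathcal F$ splits into five. Conversely, a single factor can be imposed by filling the other positions with new variables of zero cost. We may thus work with constraints of the five kinds.

**Lemma 4.2.** *Consider a point whose inputs all have types. It belongs to $\mathcal F_l$ if and only if one of the following holds.*

(i) *There is a run $u\delta$, with $\delta$ labeled $l$, such that the inputs are $A(u)$ and the first $d$ outputs are $A(u\delta)$. If $l=\#$, the wires are $Y(w,y,v_j)$, where $u\delta$ is a prefix of $u(w,y)$ and $(v_1,v_2,v_3)$ is the clause of this $\#$.*

(ii) *We have $l\ne\#$. For some $\sigma$, the inputs form a blank vector for $\sigma$ or a vector $A(u)$ with trace $\sigma$, and the outputs form a blank vector for $\sigma l$.*

*Proof.* Numbers with types do not have free colors, so (R1) does not apply. In (R2) and (R3), the colors force input $i$ to be $A_i(u_i)$ for some run $u_i$. Since $z\in\Lambda$, Lemma 3.2(ii) shows that all $u_i$ are equal. In (R4), the same argument shows that the inputs form a blank vector.

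For a code $s_j$, the inequalities in (4.1) say exactly that the stack begins with $\alpha_j$. The equation in (4.1) performs the replacement. Together with (M2) and (M4), this makes (R2) equivalent to (i).

Finally, $\tau(\sigma l)=(l+\tau(\sigma))/B$, and $s_r(u)=\tau(\sigma)$ by (M1). Thus (R3) and (R4) together are equivalent to (ii). ∎

*Remark 1.* Lemma 3.2(ii) prevents an instance from combining the stacks of different computations. Free values are meant for variables that are not derived from a start constraint, and blank values for computations that lead to no $\#$. Each kind is available on both sides of the values it replaces. A separable concave objective therefore gains nothing by avoiding them.

## 5. Proposed algorithm

The following algorithm treats an arbitrary instance of QCQP($G$). Only Step 3 involves the problem $R$.

**Algorithm 1.**

*Step 1:* Assign the type $(\emptyset,i)$ to the $i$th variable of every start constraint, and call these constraints *reached*. While some unreached constraint $\mathcal F_l$ has types on all its inputs, call it reached and do the following.

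- Check that its inputs have types $(\sigma,1),\dots,(\sigma,d)$, in this order, for a common $\sigma$.
- Assign the types $(\sigma l,1),\dots,(\sigma l,d)$ to its first $d$ outputs.
- If $l=\#$, let $w$ be the longest binary prefix of $\sigma$, and check that $\sigma\#$ is a prefix of $\sigma_w$. Add $w$ to an initially empty list $W$. Assign the type $\mathrm{wire}(w,v_j)$ to wire $j$, where $(v_1,v_2,v_3)$ is the clause of this $\#$.

If a check fails or a variable receives two different types, report infeasibility.

*Step 2:* Mark all variables of the reached $\mathcal F_\#$ constraints. Then apply two rules to the reached constraints until nothing changes. If an output is marked, mark all variables of the constraint. If an input is marked, mark all its inputs.

*Step 3:* Obtain one witness $y_w$ for each $w\in W$. If some $w\in W$ has none, report infeasibility.

*Step 4:* Return the following point $x^*$.

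- A marked variable of type $(\sigma,j)$ receives $A_j(u_\sigma)$. Here $u_\sigma$ is the prefix with trace $\sigma$ of a run $u(w,y_w)$, $w\in W$.
- A variable of type $\mathrm{wire}(w,v)$ receives $Y(w,y_w,v)$.
- An unmarked variable of type $(\sigma,j)$ receives whichever of $Z_j^\pm(\sigma)$ has the smaller cost.
- A variable with no type receives whichever of $-h$ and $h+\eta$ has the smaller cost.

By induction along Step 2, the word $\sigma$ of a marked variable is a prefix of some $\sigma_w$ with $w\in W$. If $\sigma$ is binary, $u_\sigma$ is unique by (M1). Otherwise $\sigma$ determines $w$. Thus Step 4 is well defined.

Each constraint is processed once in Step 1, so the words $\sigma$ are no longer than the number of constraints. Hence Steps 1, 2, and 4 take polynomial time.

To analyze the instance and its relaxation together, call a family of nonempty sets $X_1,\dots,X_n$ *consistent* if it has the following property. For every constraint on $(x_{i_1},x_{i_2},\dots)$ and every position $j$, each element of $X_{i_j}$ is the $j$th coordinate of a point of $X_{i_1}\times X_{i_2}\times\cdots$ satisfying that constraint. A feasible solution gives a consistent family of singletons.

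Call a number *good* if it is some $Y(w,y,v)$, or some $A_j(u)$ with $u$ a prefix of a complete run.

**Lemma 5.1.** *Suppose a consistent family exists. Then Algorithm 1 does not report infeasibility. If $x_i$ receives a type, all elements of $X_i$ have that type. If $x_i$ is marked, they are all good.*

*Proof.* We argue by induction along Step 1. The assertion about types holds for start constraints. Consider a newly reached constraint, and the points satisfying it whose coordinates lie in the corresponding sets $X_i$. At least one such point exists, and Lemma 4.2 applies to each of them.

The input types therefore pass the check. If $l=\#$, then (M2) shows that $\sigma\#$ is a prefix of $\sigma_w$ and that $w$ has a witness. Every element of an output set occurs in one of these points, so it has the assigned type. Since no number has two types, no conflict arises.

For a reached $\mathcal F_\#$ constraint, all coordinates of these points are good. For any other reached constraint, recall that $A_j(u)$ determines $u$. By Lemma 4.2 and the definition of $\mathcal F_{\rm start}$, one good output makes all coordinates good, and one good input makes all inputs good. Consistency and induction along Step 2 complete the proof. ∎

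**Lemma 5.2.** *If Algorithm 1 returns $x^*$, then $x^*$ is feasible. For every consistent family,*
$$f_i(x_i^*)\le f_i(\xi)\qquad\forall\,\xi\in X_i\tag{5.1}$$
*holds for all unmarked variables. If $R$ is unambiguous, it holds for all variables.*

*Proof.* An unreached constraint has an input with no type. This input receives a free color, so (R1) holds.

In a reached constraint $\mathcal F_l$, there are three possibilities: all positions are marked, exactly the inputs are marked, or none is marked. The last two occur only for $l\ne\#$. Lemma 4.2(i) covers the first possibility, and Lemma 4.2(ii) covers the others. A start constraint receives $A(\emptyset)$ or a blank vector. Thus $x^*$ is feasible.

A concave function on a compact interval attains its minimum at an endpoint. All sets $X_i$ lie in $[-h,h+\eta]$, and all numbers of type $(\sigma,j)$ lie in $[Z_j^-(\sigma),Z_j^+(\sigma)]$. With Lemma 5.1, this proves (5.1) for unmarked variables.

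If $R$ is unambiguous, each type has at most one good number. Hence $X_i=\{x_i^*\}$ for every marked variable. ∎

We can now state the main result.

**Theorem 5.3.** *For every NP relation $R$, there are a template $G$ and a number $\varepsilon>0$ with the following properties. The functions $G_j$ are concave, and $\mathcal F$ is a finite union of rational polytopes.*

(a) *In polynomial time, every instance of QCQP($G$) is either found infeasible or converted into a list $W$ such that the instance is feasible if and only if $W\subseteq L_R$. Witnesses for the words of $W$ yield a rational feasible solution in polynomial time.*

(b) *If $R$ is unambiguous, this solution is globally optimal.*

(c) *In polynomial time, every word $w$ is converted into an instance $I_w$ that is feasible if $w\in L_R$. Any $\varepsilon$-feasible point of $I_w$ yields a witness of $w$ in polynomial time.*

(d) *Problem (MR) is feasible exactly when the instance is feasible. If $R$ is unambiguous, their optimal values agree.*

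*Consequently, $L_R$, the feasibility problem, and the $\varepsilon$-gap problem are equivalent. For unambiguous $R$, global optimization is equivalent to finding the witness or reporting that none exists. The template is computable from $p$ and a polynomially clocked program for $R$.*

*Proof.* Parts (a) and (b) follow from Lemmas 5.1 and 5.2, applied to families of singletons.

For (d), take a feasible solution of (MR). The support of each $\nu_t$ is compact, so its projections are the supports of its marginals. Hence the sets $X_i=\operatorname{supp}\mu_i$ are consistent, and the instance is feasible by the two lemmas. For unambiguous $R$, integrating (5.1) gives $F(x^*)\le\sum_i\int f_i\,d\mu_i$. Dirac measures give the converse statements.

For (c), take a start constraint followed by one constraint $\mathcal F_l$ for each letter $l$ of $\sigma_w$. The first $d$ outputs of each constraint are the inputs of the next. Introduce one variable $x_v$ for each variable $v$ of $\varphi_w$. Use $x_{v_1},x_{v_2},x_{v_3}$ as the wires at the $\#$ of clause $(v_1,v_2,v_3)$, and take the objective to be zero. If $y$ is a witness, the run $u(w,y)$ gives a feasible solution by Lemma 4.2.

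The sets $\{z\mid G_j(z)\le\varepsilon\ \forall j\}$ are compact and decrease to $\mathcal F$ as $\varepsilon\downarrow0$. Choose $\varepsilon$ so that this set lies within distance $1/4$ of $\mathcal F$ in the maximum norm. Since $\eta<1/4$, rounding an $\varepsilon$-feasible point to the nearest integer vector gives an allowed pattern in every constraint.

A start pattern has no free color. By (R2)–(R4), an allowed pattern with no free input has no free output. Thus (R1) never occurs along the chain, and every $\mathcal F_\#$ pattern comes from (R2). Its wires have colors $1,0,0$ in some order. The rounded wires therefore solve $\varphi_w$, and Lemma 2.1 gives a witness.

All choices in Lemmas 2.1, 3.1, and 4.1 are effective, which proves the last assertion. ∎

*Remark 2.* The tolerance $\varepsilon$ does not depend on the instance, and all variables lie in a fixed interval. Thus the lower bound in (c) does not come from a demand for high accuracy. Part (d) shows that, in contrast with finite sets $\mathcal F$, exactness of (MR) in deciding feasibility is compatible with every complexity in NP.

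When witnesses are not unique, the objective can distinguish between them. The next lemma bounds the cost of this.

**Lemma 5.4.** *For arbitrary $R$, global optimization of an instance of size $N$ reduces in polynomial time to independent subproblems, one for each $w\in W$. The subproblem of $w$ can be solved in time $2^{p(|w|)}N^{O(1)}$. It can also be solved in time $N^{O(1)}$ with an oracle for SAT.*

*Proof.* In any feasible solution, the marked variables are good. Replacing the unmarked variables as in Step 4 preserves feasibility, by the case analysis in Lemma 5.2. It does not increase the cost. Hence only the marked variables remain to be chosen.

Those with a binary trace are fixed by (M1), and we give them the empty string. Each other marked variable $x_i$ belongs to one $w\in W$. By (M3) and (M4), its good values correspond to the prefixes $y^i$ of witnesses of $w$ having a known length $g_i\le p(|w|)$.

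By Lemma 4.2, feasibility amounts to two requirements. First, the strings of marked variables in a common reached constraint agree on their common length. Second, the strings in reached $\mathcal F_\#$ constraints are witnesses. By induction along Step 2, these requirements already make every $y^i$ a prefix of a witness. They do not couple different words $w$.

Each subproblem is thus a minimization over polynomially many bits, with polynomial-time computable costs. The costs have a common denominator of polynomial length. Binary search with a SAT oracle solves it.

For the other bound, identify the bit positions $(i,t)$ that the first requirement forces to agree. Whenever $(i,t)$ and $(i',t)$ are identified and $t>1$, so are $(i,t-1)$ and $(i',t-1)$. The classes therefore form a forest of depth at most $p(|w|)$. Every cost term and every witness test depends only on the bits along one path from a root. Dynamic programming needs at most $2^{p(|w|)}$ states per node. ∎

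**Theorem 5.5.** *If P ≠ NP, there are a template $G$ and $\varepsilon>0$ such that the $\varepsilon$-gap problem is not solvable in polynomial time, while global optimization of QCQP($G$) is not NP-hard.*

*Proof.* We use the delayed diagonalization of Ladner [15] and Schöning [19]. Let $M_1,M_2,\dots$ be an effective list of the polynomially clocked oracle machines.

Take $i\le n$ and a set $O$ of words shorter than $n$. Since SAT is not in P, the machine $M_i^O$ disagrees with SAT on some word of length at least $n$. By exhaustive search, compute $\rho(n)$ exceeding the lengths of the first such word and of all queries made on it, for all these $i$ and $O$.

Let $n_0=0$. Let $n_{j+1}$ be the number of steps that a fixed program, given $n_j$, takes to write $\max\{\rho(n_j),2^{2^{n_j}}\}$ in unary. Define $j(n)$ by $n_{j(n)}\le n<n_{j(n)+1}$. This index is computable in time polynomial in $n$. Put
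$$L_0=\{w\in\mathrm{SAT}\mid j(|w|)\equiv0\bmod3\},\qquad L_1=\{w\in\mathrm{SAT}\mid j(|w|)\not\equiv2\bmod3\}.$$

For large $j\equiv0$, the machine $M_i^\emptyset$ errs on $L_0$ at some length in $[n_j,n_{j+1})$. Hence $L_0\notin\mathrm P$. For large $j\equiv2$, let $O$ consist of the words of $L_1$ shorter than $n_j$. The oracles $O$ and $L_1$ agree below length $n_{j+1}$, so $M_i^{L_1}$ errs on SAT. Hence $L_1$ is not NP-hard.

Apply Theorem 5.3 to $L_0$, with satisfying assignments as witnesses and $p(n)=n$. The gap problem is then not solvable in polynomial time. It remains to reduce global optimization to $L_1$.

Consider an instance of size $N$ and a word $w\in W$, and put $j=j(|w|)$. If $j\not\equiv0$, the instance is infeasible. If $2^{|w|}\le N$ or $|w|$ is below a suitable constant, use the dynamic program of Lemma 5.4.

Otherwise use the SAT queries of that lemma, padded to length at least $|w|$. Their lengths are at most $N^{O(1)}\le2^{2^{|w|}}$, so they lie in $[n_j,n_{j+2})$. On these lengths, SAT agrees with $L_1$. ∎

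## 6. Examples

We illustrate Theorem 5.3 with three choices of $R$.

*Example 1.* Let $y$ be the ordered prime factorization of the integer $w$, in a fixed padded encoding. This is an unambiguous NP relation, since primality is decidable in polynomial time [1]. Global optimization of the resulting class QCQP($G$) is equivalent to integer factoring.

Consequently, the class is not NP-hard unless NP = coNP. It is solvable in quantum polynomial time [20], and in classical polynomial time if and only if factoring is. Its relaxation (MR) has no gap on any instance.

*Example 2.* Let $w$ describe a quadratic program over a unit box, and let $y$ be a rational KKT solution of polynomially bounded length. Such a solution always exists. Malformed words $w$ are given a trivial witness.

Feasibility of the resulting class is decidable in polynomial time. However, finding even an $\varepsilon$-feasible point of a feasible instance is equivalent to finding a KKT solution of a box constrained quadratic program. That problem is CLS-complete [9].

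*Example 3.* Given a Turing machine $M$, let $(w,y)\in R_M$ if $M$ halts on the empty input within $|w|$ steps and $y$ satisfies the Boolean formula $w$. Let $G_M$ be the corresponding template.

If $M$ never halts, then $R_M$ is empty, and Algorithm 1 solves QCQP($G_M$) in polynomial time. If $M$ halts, then $L_{R_M}$ differs from SAT on finitely many words, and the gap problem is NP-hard. This yields our last result.

**Theorem 6.1.** *If P ≠ NP, the set of templates $G$ for which QCQP($G$) is solvable in polynomial time is not recursively enumerable. The same holds for the feasibility problem.*

*Proof.* The map $M\mapsto G_M$ is computable. By Example 3, an enumeration of either set would give an enumeration of the machines that never halt. ∎

*Remark 3.* Suppose that a sufficient condition for solvability of a template has finite certificates that an algorithm can check, however slowly. The templates satisfying it can then be enumerated. Unless P = NP, the condition therefore misses some solvable template.

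## 7. Conclusion

Lu et al. [16] sought more solvable QCQPs through a global optimality condition and through the structure of the constraints. We have shown that their condition alone does not give solvability unless NP = RP. Unless P = NP, the second approach has no final answer either: a single fixed system of quadratic inequalities can have intermediate complexity, and the solvable systems cannot be listed. More precisely, the feasibility problems of these classes realize every problem in NP up to polynomial-time equivalence.

The dichotomies in [8, 22, 23, 26] concern finite domains. Theorems 5.3 and 5.5 show that, for hard constraints, replacing a finite set by a finite union of polytopes already destroys the dichotomy if P ≠ NP. Some additional hypothesis, such as the availability of addition in [4, 11], is then necessary.

Our templates are constructed for this purpose, and the results do not determine the complexity of any previously studied subclass. The inequalities of a template are always imposed together, and the objectives are separable and concave. The proof does not cover classes in which each quadratic inequality may be imposed separately.
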